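# Limits of Community Detection from Overlapping Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer methods for community detection analyze overlapping subgraphs separately and then combine short summaries. Since the subgraphs together can cover the whole network, one may hope to find communities that no single subgraph reveals. We prove a lower bound against all such methods whose overlap and number of rounds are suitably bounded. Consider an $n$-node stochastic blockmodel with a fixed number of communities, equal expected degrees, and a semidefinite centered connectivity matrix. Let the subgraphs have a common size and average degree of order $d\to\infty$. Suppose that they are chosen independently of the data and have bounded load, which holds if each node lies in a bounded number of them. If one subgraph is below its information-theoretic detection threshold, then every method with a bounded number of rounds needs $nd^{c}$ bits, for some $c>0$, to improve on the trivial guess. The threshold is sharp when the communities have equal proportions and a subgraph contains a constant fraction of the nodes. The proof rests on a general information inequality for machines that share observations.

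*Key words and phrases:* Communication complexity, community detection, divide and conquer, stochastic blockmodel, subsampling.

## 1 Introduction

Many community detection algorithms are too expensive to run on a large network. A common remedy is to run a parent algorithm on subgraphs and stitch the outputs. Mukherjee et al. (2021) proposed `PACE` and `GALE` for this purpose. Chakrabarty et al. (2025) proposed `SONNET`, in which all subgraphs share an overlap and the remaining nodes are repeatedly repartitioned. They showed that repetition drives the proportion of node pairs in use toward one.

The error bounds in these papers assume that the parent algorithm is already accurate on one subgraph. This leaves open how small the subgraphs can be. A subgraph may be too small to reveal the communities, although the subgraphs jointly contain every edge of a network in which detection is easy. Could a better parent algorithm, richer summaries, a better stitching rule, or a few rounds of feedback make use of the joint information?

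Standard lower bounds for distributed estimation do not answer this question. They assume that the machines hold conditionally independent data, so that the information in their messages can be added up. With shared edges this fails. One machine can mask an informative bit with the parity of many shared entries, and another can send that parity. Each message is then nearly useless, but the pair is informative.

In this paper, we prove an information inequality that allows arbitrary sharing of entries (Theorem 1). It applies to any finite latent variable model with conditionally independent, individually weak binary observations. If each machine's data are close to pure noise in relative entropy, then the messages carry far less information than their length.

For blockmodels, this shows that overlap of bounded load and a bounded number of rounds cannot lower the threshold of a single subgraph, unless the communication per node is polynomial in the degree (Theorems 2 and 3). In particular, below that threshold, `SONNET` with fixed numbers of parts and repetitions fails with every parent algorithm and every stitching rule.

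Section 2 gives the definitions, Section 3 states the results, and Section 4 proves them. Section 5 compares them with earlier work, and Section 6 discusses what remains open.

## 2 Definitions and Algorithms

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $g$, with or without subscripts, denotes independent standard Gaussian noise.

### 2.1 Divide and Conquer Schemes

A *view* is a set $E$ of node pairs, and $A_E$ is the corresponding part of the adjacency matrix. Algorithm 1 describes the class of methods that we study.

**Algorithm 1** General divide and conquer scheme

**Input** An adjacency matrix $A$, views $E_1,\dots,E_T$, and a number of rounds $R$.

**Output** Estimated labels $\hat z$.

1. In each of the $R$ rounds, every machine $t$ publishes a binary message of prescribed length. The message is any function of $A_{E_t}$ and all messages of earlier rounds.
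2. Return any function $\hat z$ of the transcript $\Pi$ of all messages.

The views may intersect in any way, and computation is unrestricted. We write $B>0$ for an upper bound on the total number of bits. Randomness independent of the data is allowed and is included in $\Pi$ at no cost. By conditioning on it, we may assume in the lower bounds that the scheme is deterministic.

**Subgraph designs.** A *design* is a list $S_1,\dots,S_J$ of $m$-element subsets of the $n$ nodes. Machine $q$ sees all pairs inside $S_q$. The *load* of the design is

$$\rho=\frac1m\Big\|\sum_{q=1}^J\mathbf 1_{S_q}\mathbf 1_{S_q}^T\Big\|\ \ge 1 .$$

Bounding the norm by the row sums shows that $\rho$ is at most the largest number of subgraphs containing one node. Testing on the constant vector gives

$$Jm\le\rho n. \tag{2.1}$$

Bounded load permits an unbounded number of subgraphs.

`SONNET` fixes an overlap of $o$ nodes, splits the other nodes into $s$ parts of size $m-o$, and repeats the split $r$ more times. Here $m$ includes the overlap. The indicator vectors of one split have Gram matrix $(m-o)I+o\mathbf 1\mathbf 1^T$, so

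$$\rho\le(r+1)\{1+(s-1)o/m\}. \tag{2.2}$$

### 2.2 Network Models

**Latent variable model.** Let $X$ have any distribution on a finite set. Given $X$, the entries $A_e$ are independent, with

$$P(A_e=1\mid X)=p_e+v_eh_e(X),\qquad v_e=p_e(1-p_e),\qquad |h_e(X)|\le\theta, \tag{2.3}$$

where $p_e\in(0,1)$ and $0<\theta\le1$. The standardized signal is $\xi_e=\sqrt{v_e}\,h_e(X)$. For $0<\gamma\le1$, define

$$\Delta_\gamma(E)=\mathrm{KL}\Big(\text{law of }\big(\sqrt{1+\gamma}\,\xi_e+g_e\big)_{e\in E}\ \Big\|\ N(0,I)\Big). \tag{2.4}$$

This measures how far a slightly strengthened Gaussian version of one view is from pure noise. It does not involve the scheme.

**Stochastic blockmodel.** Fix positive proportions $\pi_1,\dots,\pi_K$. Fix vectors $u_1,\dots,u_K\in\mathbb R^k$ of norm at most one, not all zero, with $\sum_a\pi_au_a=0$. The labels $z_i$ are independent with distribution $\pi$. Put $x_i=u_{z_i}$. Given the labels, edges are independent, with

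$$P(A_{ij}=1\mid z)=p\pm p(1-p)\theta\langle x_i,x_j\rangle,\qquad 0<p\le1/2, \tag{2.5}$$

where the sign is fixed. Thus expected degrees are equal across communities, and the centered connectivity matrix is semidefinite. The assortative and disassortative planted partition models are examples. For subgraphs of size $m$, put

$$d=mp(1-p),\qquad \lambda=d\theta^2 .$$

The error rate $\mathrm{err}(\hat z,z)$ is the proportion of mislabeled nodes, minimized over permutations of the labels. A constant guess has limiting error $1-\pi_{max}$.

**Detection threshold.** For a positive semidefinite $k\times k$ matrix $\Gamma$, let $\psi(\Gamma)$ be the relative entropy of the law of $\Gamma^{1/2}x_1+g$ from $N(0,I_k)$. Define

$$\lambda_c=\inf_{\Gamma:\ \psi(\Gamma)>0}\frac{\|\Gamma\|_F^2}{4\psi(\Gamma)}. \tag{2.6}$$

This is the information-theoretic threshold given by the formula of Lelarge and Miolane (2019), restated in (4.13). For two symmetric communities, $u_a=\pm1$, it is the Kesten–Stigum threshold $\lambda_c=1$ (Deshpande et al., 2015).

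## 3 Theoretical Results

### 3.1 General Bound

**Theorem 1.** *Consider model (2.3) and an $R$-round scheme with arbitrary views $E_1,\dots,E_T$ and at most $B$ bits. For $0<\gamma\le1$, put*

$$\Delta=\max_t\Delta_\gamma(E_t),\qquad W=\sum_{e\in E_1\cup\dots\cup E_T}\mathbb E\xi_e^2 .$$

*Then*

$$I(X;\Pi)\le\frac{1200\,T^2R^3}{\gamma}\,B\Big(\theta+\frac{\Delta+\theta W}{B}\Big)^{1/(T+1)^R}. \tag{3.1}$$

Only the individual views need to be close to noise. Their union may be highly informative about $X$.

The proof also applies to Gaussian observations $\xi_e+g_e$, with every term containing $\theta$ deleted. In that case the exponent $1/2$ for $T=R=1$ cannot be increased. To see this, take a uniform sign $X$ and send the sign of $\epsilon X+g$. Then $B=1$, $I\asymp\epsilon^2$ and $\Delta\asymp\epsilon^4$.

### 3.2 Bounds on the Stochastic Blockmodel

**Theorem 2.** *Consider model (2.5) with fixed $K,\pi,u$ and fixed $0<\lambda<\lambda_c$. There is a constant $C$, depending only on these, such that the following holds whenever $d\ge C$. For every $n\ge m$, every design of load at most $\rho$ chosen independently of the data, and every $R$-round scheme on this design with at most $B$ bits,*

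$$I(z;\Pi)\le C\rho^2R^3\,(B+\rho n)\,d^{-1/(C\rho)^R}. \tag{3.2}$$

*Moreover,*

$$\mathbb E\,\mathrm{err}(\hat z,z)\ge1-\pi_{max}-\sqrt{\frac{I(z;\Pi)+\log K!}{2n}}. \tag{3.3}$$

**Corollary 1.** *Under the assumptions of Theorem 2, let $d\to\infty$. Then $\liminf\mathbb E\,\mathrm{err}(\hat z,z)\ge1-\pi_{max}$ in each of the following cases.*

1. *$\rho$ and $R$ are fixed and $B\le nd^{c}$, where $c=1/\{2(C\rho)^R\}$.*
2. *There is one round, each machine returns a label for each of its nodes, and $\rho\log(2\rho)=o(\log d)$.*

By (2.2), the second case includes `SONNET` with fixed $s$ and $r$ and any overlap size. It also includes fixed $r$ and arbitrary $s$ when $o=O(m/s)$. In both settings, $r$ may even grow as $o(\log d/\log\log d)$.

The next result is a short consequence of the known threshold formula. It shows that $\lambda_c$ cannot be replaced by a larger number.

**Theorem 3.** *Consider model (2.5) with fixed $K$ and $u$, uniform $\pi$, and fixed $\lambda>\lambda_c$. Let $d\to\infty$ with $n=O(m)$. On every design there is a one-round scheme, returning only labels, for which $\limsup\mathbb E\,\mathrm{err}(\hat z,z)<1-1/K$.*

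The failure below $\lambda_c$ is not caused by unused data. For example, let $\pi$ be uniform and $n=sm$, split the nodes into $2s$ equal blocks, and take the union of every two blocks as a subgraph. This design uses every node pair and has load at most $2s-1$. By Theorem 3 applied to the entire network, detection is possible when $\lambda>\lambda_c/s$. Nevertheless, schemes with $O(n)$ bits and a fixed number of rounds fail for all $\lambda<\lambda_c$.

## 4 Supporting Results and Proofs

### 4.1 Proof of general bound

We couple many instances of the problem so that each has exactly the correct distribution, while each message is shared by many instances. The messages then have little entropy per instance. The main task is to show that the latent variables of the instances remain nearly independent.

Throughout this subsection, $\theta\le1/2$. We begin with two facts about weak Bernoulli observations.

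**Lemma 1.** *Let $v=p(1-p)$, $\kappa(h)=\mathrm{KL}(\mathrm{Ber}(p+vh)\|\mathrm{Ber}(p))$, and $\phi(h)=\log\mathbb Ee^{h(A-p)}$ for $A\sim\mathrm{Ber}(p)$. Then*

$$|\kappa(h)-vh^2/2|\le v|h|^3\quad(|h|\le1/2),\qquad e^{-|h|}\frac{vh^2}2\le\phi(h)\le e^{|h|}\frac{vh^2}2 .$$

*Proof.* Both functions and their first derivatives vanish at zero. The derivative $\kappa''(h)=v/\{(1+(1-p)h)(1-ph)\}$ lies between $v/(1+|h|)$ and $v/(1-|h|)$. Also, $\phi''(0)=v$ and $|\phi'''|\le\phi''$. Integration gives both claims. □

**Lemma 2.** *Suppose that $U$, $A_E$ and $\xi_E+g$ are conditionally independent given $X$. Then*

$$|I(X;A_E,U)-I(X;\xi_E+g,U)|\le3\theta\sum_{e\in E}\mathbb E\xi_e^2 .$$

*Proof.* Replace one entry at a time, including the other entries in $U$. It suffices to compare the conditional information of a single entry. By Lemma 1,

$$I(X;A_e\mid U)=\mathbb E\kappa(h_e)-\mathbb E\kappa(\mathbb E[h_e\mid U])$$

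is within $2\theta\mathbb E\xi_e^2$ of $\frac12\mathbb E\,\mathrm{Var}(\xi_e\mid U)$.

For the Gaussian entry, condition on $U$. Let $\tilde\xi$ be the centered signal, $w$ its variance, and $\tilde\xi'$ an independent copy. The information is $w/2-\mathrm{KL}(\tilde\xi+g\|g)$. Since $|\tilde\xi|\le\theta$, the last term is at most $\log\mathbb Ee^{\tilde\xi\tilde\xi'}\le w^2\le\theta w$. The claim follows. □

**Augmented observations.** Discard the pairs that lie in no view. Number the messages round by round as $M_1,\dots,M_L$, where $L=TR$, and extend $E_t$ periodically. Let $M_t$ have $B_t$ bits.

We add $L$ faint Gaussian layers, which the scheme ignores. A *cell* is a pair $c=(e,j)$ with $0\le j\le L$. Its signal and observation are

$$\begin{aligned}
\zeta_{e,0}&=\xi_e,& Y_{e,0}&=(A_e-p_e)/\sqrt{v_e},\\
\zeta_{e,j}&=\sqrt{\gamma/L}\;\xi_e,& Y_{e,j}&=\zeta_{e,j}+g_{e,j}\qquad(j\ge1).
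\end{aligned}$$

Thus $\mathbb E[Y_c\mid X]=\zeta_c(X)$. Let $\nu_c$ be the law of $Y_c$ when the signal is zero, and let $\Lambda_c$ be its log moment generating function. For a set $F$ of cells, put $W_F=\sum_{c\in F}\mathbb E\zeta_c^2\le2W$. Define

$$F_t=\{(e,j):\ e\in E_t,\ \ j=0\text{ or }j>t\}.$$

Layer $t$ is left out of $F_t$. We use it below to measure how much is revealed at stage $t$.

**The coupled array.** Fix positive integers $\ell_1,\dots,\ell_L$. Put $N_t=\ell_1\cdots\ell_t$ and $N_0=1$, and assume

$$N_L\theta\le1. \tag{4.1}$$

Array $t$ consists of instances $(X^\alpha,Y^\alpha)$ indexed by $\alpha\in[\ell_1]\times\dots\times[\ell_t]$. Running the scheme on instance $\alpha$ gives messages $M_1^\alpha,\dots,M_L^\alpha$. Array $0$ is a single instance $(X,Y)$.

Given array $t-1$, let $V_t$ contain the observations of all its instances on $F_t$. Let $\mathbf M_t$ contain the messages of all its instances from the rounds preceding the round of $M_t$. Put $U_t=(V_t,\mathbf M_t)$. Array $t$ is formed by drawing $U_t$, and then drawing $\ell_t$ conditionally independent copies of array $t-1$ given $U_t$.

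**Lemma 3.** *Every instance of array $t$ has the law of $(X,Y)$. If $\alpha$ and $\alpha'$ differ only in coordinate $i\le t$, then $Y^\alpha_{F_i}=Y^{\alpha'}_{F_i}$ and $M_i^\alpha=M_i^{\alpha'}$ almost surely.*

*Proof.* Each copy has the law of array $t-1$. By induction, this proves the first claim and the case $i<t$. For $i=t$, both $Y^\alpha_{F_t}$ and $M_t^\alpha$ are determined by $U_t$ and the first $t-1$ coordinates of $\alpha$. □

Consequently, the messages of array $t$ from the rounds completed by stage $t$ have joint entropy at most $N_t\beta_t$, where

$$\beta_t=\sum_{i\le T\lfloor t/T\rfloor}B_i/\ell_i .$$

In particular, $H(\mathbf M_t)\le N_{t-1}\beta_{t-1}$.

A *fiber* of cell $c$ in array $t$ is a maximal set of indices that agree outside the coordinates $\{i\le t:c\in F_i\}$. Fibers of different cells are regarded as distinct. By Lemma 3, $Y_c^\alpha$ has a common value $Y_f$ on each fiber $f$. We identify the array with $(\mathbf X,\mathbf Y)=((X^\alpha)_\alpha,(Y_f)_f)$ and call its law $P_t$. For a fiber $f$ of $c$, put

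$$\sigma_f=\sum_{\alpha\in f}\zeta_c(X^\alpha).$$

The total correlation between signals that share an observation of $c$ is

$$G_t(c)=\sum_{f\text{ of }c}\mathbb E\sigma_f^2-N_t\mathbb E\zeta_c^2 .$$

At stage $t$, the fibers of a cell outside $F_t$ are copied. For a cell in $F_t$, the $\ell_t$ copies of each fiber are merged. Conditional independence therefore gives

$$G_t(c)=\ell_tG_{t-1}(c)+\mathbf 1\{c\in F_t\}\,\ell_t(\ell_t-1)\sum_{f\text{ of }c}\mathbb E\big(\mathbb E[\sigma_f\mid U_t]\big)^2, \tag{4.2}$$

where the last sum refers to array $t-1$. Since $G_0(c)=0$, every $G_t(c)$ is nonnegative. We track the quantity

$$\varepsilon_t=\bar G_t+\Delta+N_t\theta W+L\beta_t,\qquad \bar G_t=N_t^{-1}\sum_cG_t(c).$$

**Reference laws.** Under the *base law*, all $X^\alpha$ and $Y_f$ are independent, each $X^\alpha$ has the law of $X$, and $Y_f\sim\nu_c$. For a subcollection $Z$ of these variables, let $\mathcal D(Z)$ be its relative entropy from the base law. Let $\mathcal D(Z\mid V)$ be the expected relative entropy of its conditional law from the base law. We use the chain rule and the following standard facts:

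$$\mathcal D(Z\mid V)\le\mathcal D(Z\mid V,M)=\mathcal D(Z\mid V)+I(Z;M\mid V)\le\mathcal D(Z\mid V)+H(M), \tag{4.3}$$

$$\mathcal D(\mathbf X\mid V)\ge\sum_\alpha I(X^\alpha;V), \tag{4.4}$$

$$\mathrm{KL}(P\|N(\mu,I))\ge\tfrac12\|\mathrm{mean}(P)-\mu\|^2 . \tag{4.5}$$

Relation (4.3) also holds for any reference law of $Z$ that depends only on $V$.

Let $Q_t$ be the law with density $\exp\sum_f\{\sigma_fY_f-\Lambda_c(\sigma_f)\}$ relative to the base law. Under $Q_t$, the $X^\alpha$ are independent copies of $X$. Given $\mathbf X$, the $Y_f$ are independent, and $Y_f\sim N(\sigma_f,1)$ in the Gaussian layers.

**Lemma 4.** *Let $0\le t\le L$, let $E$ be one of the views, and put $F=E\times\{0,\dots,L\}$. Let $\mathbf Y_F$ contain all observations of array $t$ on $F$. Then*

$$\mathrm{KL}(P_t\|Q_t)\le3N_t\varepsilon_t,\qquad \mathcal D(\mathbf Y_F)\le7N_t\varepsilon_t .$$

*Proof.* Part 1: Let $D_t=\mathcal D(\mathbf X,\mathbf Y)$ in array $t$. Write array $t-1$ as $(V_t,Z)$, so that array $t$ is $(V_t,Z^1,\dots,Z^{\ell_t})$. By (4.3) and conditional independence,

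$$D_t\le\mathcal D(V_t)+\ell_t\mathcal D(Z\mid V_t,\mathbf M_t)\le\ell_t\{D_{t-1}+H(\mathbf M_t)\}.$$

Lemma 1 gives $D_0\le W_{\rm all}/2+\theta W$, where "all" denotes the set of all cells. Writing $N=N_t$, we obtain

$$D_t\le N(W_{\rm all}/2+\theta W+L\beta_t). \tag{4.6}$$

Let $\Psi(F)$ be the sum of $\mathbb E\{\sigma_fY_f-\Lambda_c(\sigma_f)\}$ over the fibers of cells in $F$. Every instance has the correct marginal law, so

$$\sum_{f\text{ of }c}\mathbb E\sigma_fY_f=\sum_\alpha\mathbb E\,\zeta_c(X^\alpha)Y_c^\alpha=N\mathbb E\zeta_c^2 .$$

Put $\tau=N\theta\le1$. By Lemma 1, $\Lambda_c(\sigma_f)$ lies between $(1-\tau)\sigma_f^2/2$ and $(1+2\tau)\sigma_f^2/2$. Since $G_t(c)\ge0$, it follows that

$$\Psi({\rm all})\ge N(W_{\rm all}/2-2\tau W-2\bar G_t),\qquad \Psi(F)\le N(W_F/2+\tau W). \tag{4.7}$$

Combining (4.6) and (4.7),

$$\mathrm{KL}(P_t\|Q_t)=D_t-\Psi({\rm all})\le N(3\tau W+L\beta_t+2\bar G_t)\le3N\varepsilon_t .$$

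Part 2: Apply the same identity to the marginal $(\mathbf X,\mathbf Y_F)$. Data processing and (4.7) give

$$\mathcal D(\mathbf X,\mathbf Y_F)\le\mathrm{KL}(P_t\|Q_t)+\Psi(F)\le N(3\varepsilon_t+W_F/2+\tau W).$$

On the other hand, the chain rule, (4.4) and Lemma 3 give

$$\mathcal D(\mathbf X,\mathbf Y_F)\ge\mathcal D(\mathbf Y_F)+N\,I(X;Y_F).$$

If layer $0$ is replaced by $\xi_E+g$, the layers together are equivalent to observing $\sqrt{1+\gamma}\,\xi_E+g$. The mutual information of that observation is $W_F/2-\Delta_\gamma(E)$. Hence Lemma 2 gives

$$I(X;Y_F)\ge W_F/2-\Delta-3\theta W .$$

The last three displays imply $\mathcal D(\mathbf Y_F)\le N(3\varepsilon_t+\Delta+4\tau W)\le7N\varepsilon_t$. □

**Lemma 5.** *Let $a=100L/\gamma$. For $1\le t\le L$,*

$$\varepsilon_t\le a\ell_t\varepsilon_{t-1}+L(\beta_t-\beta_{t-1}).$$

*Proof.* Work in array $t-1$, and write $N=N_{t-1}$ and $\varepsilon=\varepsilon_{t-1}$. Note that $H(\mathbf M_t)\le N\varepsilon$. Let $Y^\circ$ be the vector of observations on $E_t\times\{t\}$, and let $\sigma^\circ$ be the corresponding vector of the $\sigma_f$.

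The collections $Y^\circ$ and $V_t$ are disjoint parts of the observations on $E_t\times\{0,\dots,L\}$. By (4.5), (4.3) and the second bound of Lemma 4,

$$\mathbb E\big\|\mathbb E[Y^\circ\mid U_t]\big\|^2\le2\{\mathcal D(Y^\circ\mid V_t)+H(\mathbf M_t)\}\le16N\varepsilon .$$

Under $Q_{t-1}$, the law of $Y^\circ$ given $(\mathbf X,V_t)$ is $N(\sigma^\circ,I)$. The same argument with the first bound of Lemma 4 gives

$$\mathbb E\big\|\mathbb E[Y^\circ\mid\mathbf X,U_t]-\sigma^\circ\big\|^2\le2\{\mathrm{KL}(P_{t-1}\|Q_{t-1})+H(\mathbf M_t)\}\le8N\varepsilon .$$

By Jensen's inequality, $\mathbb E\|\mathbb E[Y^\circ-\sigma^\circ\mid U_t]\|^2\le8N\varepsilon$. Therefore

$$\mathbb E\big\|\mathbb E[\sigma^\circ\mid U_t]\big\|^2\le48N\varepsilon . \tag{4.8}$$

Now take $(e,j)\in F_t$. For each $i<t$, the cells $(e,j)$ and $(e,t)$ both belong to $F_i$ if $e\in E_i$, and neither does otherwise. They thus have the same fibers in array $t-1$. Their signals are equal if $j>t$, and differ by the factor $\sqrt{L/\gamma}$ if $j=0$. Summing (4.2) over the cells and using (4.8),

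$$\bar G_t\le\bar G_{t-1}+48(\ell_t-1)(L/\gamma+L)\varepsilon\le\bar G_{t-1}+96\ell_t(L/\gamma)\varepsilon .$$

Finally, $\bar G_{t-1}+\Delta+N_t\theta W+L\beta_{t-1}\le\ell_t\varepsilon$. Adding the two bounds proves the lemma. □

**Proof of Theorem 1**

*Proof.* Put

$$\delta=\theta+(\Delta+\theta W)/B,\qquad y_j=\delta^{-1/(T+1)^j}\quad(0\le j\le R).$$

If $y_R<a$, then (3.1) follows from $I(X;\Pi)\le B$. Suppose that $y_R\ge a$. Then $\theta\le\delta\le1/2$, and every $y_j\ge a$.

For all stages $t$ of round $j$, choose $\ell_t=\lfloor y_j/a\rfloor$, so that $y_j/2\le a\ell_t\le y_j$. Since $y_j^T=y_{j-1}/y_j$, we have $N_L\le y_0/y_R\le1/\theta$. This verifies (4.1).

The quantity $\beta_t$ changes only at the last stage of a round, and in round $j$ it increases by at most $2aB/y_j$. Applying Lemma 5 to the $T$ stages of this round gives

$$y_j\varepsilon_{jT}\le y_{j-1}\varepsilon_{(j-1)T}+2aLB .$$

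As $y_0\varepsilon_0\le B$, we conclude that $\varepsilon_L\le3aLRB/y_R$.

Let $\mathbf M$ contain all messages of all instances in array $L$. By Lemma 3, (4.4), (4.3) and Lemma 4,

$$N_LI(X;\Pi)\le\sum_\alpha I(X^\alpha;\mathbf M)\le\mathcal D(\mathbf X)+H(\mathbf M)\le\mathrm{KL}(P_L\|Q_L)+N_L\beta_L\le4N_L\varepsilon_L .$$

Thus $I(X;\Pi)\le12aLRB/y_R$, which is (3.1). □

### 4.2 Proof of bound on the stochastic blockmodel

A design may have too many subgraphs for a direct use of Theorem 1. We group them into $O(\rho)$ classes and show that each class is still close to noise. The grouping comes from the solution of the Kadison–Singer problem.

**Lemma 6** (Marcus et al., 2015, Corollary 1.5)**.** *Suppose that $\sum_qw_qw_q^T\preceq I$ and $\|w_q\|^2\le b$ for all $q$. For every positive integer $T$, the indices can be partitioned into $T$ classes, each satisfying*

$$\Big\|\sum_{q\text{ in the class}}w_qw_q^T\Big\|\le\big(T^{-1/2}+b^{1/2}\big)^2 .$$

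The cited result assumes that the sum equals $I$. The form above follows by adding short vectors to complete the sum.

**Lemma 7.** *Consider a design of load $\rho'\le4$ with $m\ge2$, and let $E$ be the union of its views. If $\eta m\rho'\le\lambda_c$, then the law of $(\sqrt\eta\langle x_i,x_j\rangle+g_{ij})_{ij\in E}$ has relative entropy at most $Cn\sqrt{(\log m)/m}$ from $N(0,I)$. The constant $C$ depends only on $K,\pi,u$.*

*Proof.* Write $x^*$ for the true feature vectors. Give each subgraph $q$ independent observations $\sqrt{\eta/2}\langle x_i^*,x_j^*\rangle+g^q_{ij}$, for all ordered pairs $(i,j)\in S_q^2$. Symmetrizing and discarding entries produces the observations in the lemma. It therefore suffices to bound the relative entropy in this larger experiment.

Define

$$O_q(x,x')=\sum_{i\in S_q}x_i{x_i'}^T,\qquad \mathcal H(x)=\sqrt{\eta/2}\sum_q\sum_{i,j\in S_q}g^q_{ij}\langle x_i,x_j\rangle .$$

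The covariance of $\mathcal H$ is $\frac\eta2\sum_q\|O_q(x,x')\|_F^2$. Let $\mathcal O$ be the set of possible lists $O=(O_q(x,x'))_q$. Then $|\mathcal O|\le(m+1)^{K^2J}$. Put $|O|^2=\sum_q\|O_q\|_F^2$. By (2.1),

$$\eta|O|^2\le\eta Jm^2\le\lambda_cn. \tag{4.9}$$

The relative entropy equals $\mathbb E\log\sum_Oe^{\eta|O|^2/2}Z_O$, where

$$Z_O=\mathbb E_x\Big[\mathbf 1\{O_q(x,x^*)=O_q\ \text{for all }q\}\,e^{\mathcal H(x)-\mathrm{Var}\,\mathcal H(x)/2}\Big]$$

and $\mathbb E_x$ averages over an independent draw from the prior.

Part 1: We bound each term. Put $\Gamma_q=(O_qO_q^T)^{1/2}$ and $\Gamma_q'=(O_q^TO_q)^{1/2}$. Both have the same Frobenius norm as $O_q$. For each node $i$, set

$$(\bar O_i,\bar\Gamma_i,\bar\Gamma_i')=\eta\sum_{q:\,i\in S_q}(O_q,\Gamma_q,\Gamma_q').$$

The definition of the load gives

$$\max\Big\{\sum_i\|\bar O_i\|_F^2,\ \sum_i\|\bar\Gamma'_i\|_F^2\Big\}\le\eta^2m\rho'|O|^2\le\eta\lambda_c|O|^2. \tag{4.10}$$

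We use the comparison inequality of Kahane (1985). For a centered Gaussian vector $(\mathcal H_x)$ and nonnegative weights $w_x$, not all zero, the quantity $\mathbb E\log\sum_xw_xe^{\mathcal H_x-\mathrm{Var}\,\mathcal H_x/2}$ does not increase when the covariance increases entrywise.

Add to $\mathcal H$ one independent centered Gaussian variable of variance $\eta|O|^2/2$. The resulting covariance is at least $\eta\sum_q\langle\Gamma_q,O_q(x,x')\rangle$, which is the covariance of $\sum_ix_i^T\bar\Gamma_i^{1/2}g_i$. Moreover, $\sum_ix_i^T\bar O_ix_i^*=\eta|O|^2$ on the event defining $Z_O$. Apply the comparison, insert this identity in the exponent, and drop the indicator. Whenever the event is nonempty, we obtain

$$\frac\eta2|O|^2+\mathbb E_g\log Z_O\le\sum_i\varphi_i^O(x_i^*)-\frac\eta4|O|^2, \tag{4.11}$$

where

$$\varphi_i^O(x_i^*)=\mathbb E_g\log\mathbb E_{x_i}\exp\big(x_i^T\bar\Gamma_i^{1/2}g+x_i^T\bar O_ix_i^*-\tfrac12x_i^T\bar\Gamma_ix_i\big).$$

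Part 2: We show that the right side of (4.11) has nonpositive mean. The singular value decompositions of the $O_q$ show that

$$\begin{pmatrix}\bar\Gamma_i&\bar O_i\\ \bar O_i^T&\bar\Gamma_i'\end{pmatrix}\succeq0 .$$

Hence $\bar O_i=\bar\Gamma_i^{1/2}\Theta(\bar\Gamma_i')^{1/2}$ for some matrix $\Theta$ with $\|\Theta\|\le1$. Put $y=\Theta(\bar\Gamma_i')^{1/2}x_i^*+g$. Then $\mathbb E\varphi_i^O(x_i^*)=\mathbb E\log f(y)$, where

$$f(y)=\mathbb E_{x_i}\exp\big(x_i^T\bar\Gamma_i^{1/2}y-\tfrac12x_i^T\bar\Gamma_ix_i\big)$$

is a probability density with respect to $N(0,I_k)$. So $\mathbb E\log f(y)$ is at most the relative entropy of $y$ from $N(0,I_k)$.

The law of $y$ is obtained from $(\bar\Gamma_i')^{1/2}x_i^*+g$ by applying $\Theta$ and adding $N(0,I-\Theta\Theta^T)$ noise. This operation preserves $N(0,I_k)$. By data processing, (2.6) and (4.10),

$$\sum_i\mathbb E\varphi_i^O(x_i^*)\le\sum_i\psi(\bar\Gamma_i')\le\sum_i\frac{\|\bar\Gamma_i'\|_F^2}{4\lambda_c}\le\frac\eta4|O|^2. \tag{4.12}$$

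Part 3: By (4.11) and (4.12), the relative entropy is at most

$$\log|\mathcal O|+\mathbb E\max_{O:\,Z_O>0}\big(\log Z_O-\mathbb E_g\log Z_O\big)+\mathbb E\max_O\sum_i\big\{\varphi_i^O(x_i^*)-\mathbb E\varphi_i^O(x_i^*)\big\}.$$

Given $x^*$, each $\log Z_O$ is Lipschitz in the Gaussian noise, with squared constant at most $\lambda_cn/2$ by (4.9). Each $\varphi_i^O$ has range at most $2\|\bar O_i\|_F$, and $\sum_i\|\bar O_i\|_F^2\le\lambda_c^2n$. By Gaussian concentration and Hoeffding's lemma, the terms in both maxima are centered and sub-Gaussian with variance proxy $O(n)$.

The expected maxima are therefore $O(\sqrt{n\log|\mathcal O|})$. Since $J\le4n/m$, the lemma follows. □

**Proof of Theorem 2**

*Proof.* Choose $\gamma\in(0,1]$ with $(1+\gamma)^3\lambda\le\lambda_c$, and put $T=\lceil\rho/\gamma^2\rceil$. Apply Lemma 6 with $w_q=\mathbf 1_{S_q}/\sqrt{\rho m}$ and $b=1/\rho$. Each class has load at most $(1+\sqrt{\rho/T})^2\le(1+\gamma)^2$.

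Let $E_t$ be the union of the views in class $t$. One machine with this view can compute all messages of the class. We thus have a scheme with $T$ machines and the same transcript.

Lemma 7 with $\eta=(1+\gamma)\lambda/m$ gives $\Delta\le Cn\sqrt{(\log m)/m}$. The sign in (2.5) does not affect $\Delta$. By (2.1), $W\le\lambda\rho n/2$. Apply Theorem 1 with the bit bound $B+\rho n$. Since $\theta=\sqrt{\lambda/d}$ and $m\ge4d$, for all sufficiently large $d$ we have

$$\theta+\frac{\Delta+\theta W}{B+\rho n}\le d^{-1/3}.$$

As $3(T+1)^R\le(9\rho/\gamma^2)^R$, this proves (3.2).

For (3.3), put $\mathcal A=n\{1-\mathrm{err}(\hat z,z)-\pi_{max}\}$. If $\hat z$ were independent of $z$, Hoeffding's lemma and a sum over permutations would give $\mathbb Ee^{b\mathcal A}\le K!\,e^{nb^2/8}$ for every $b>0$. The variational formula for relative entropy therefore yields, under the true joint law,

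$$b\,\mathbb E\mathcal A\le I(z;\Pi)+\log K!+nb^2/8 .$$

Optimizing over $b$ gives (3.3). □

**Proof of Corollary 1**

*Proof.* In the first case, (3.2) gives $I(z;\Pi)/n=O(d^{-c})$. In the second, $B\le Jm\lceil\log_2K\rceil=O(\rho n)$, so

$$I(z;\Pi)/n=O\big(\rho^3e^{-(\log d)/(C\rho)}\big)\to0 .$$

Both conclusions now follow from (3.3). □

### 4.3 Proof of sharpness of the threshold

Let $\Delta_m$ be the relative entropy of $(\sqrt{\lambda/m}\langle x_i,x_j\rangle+g_{ij})_{i<j\le m}$ from $N(0,I)$. The finite rank formula of Lelarge and Miolane (2019) states that

$$\lim_{m\to\infty}\frac{\Delta_m}m=\sup_{\Gamma\succeq0}\Big\{\psi(\Gamma)-\frac{\|\Gamma\|_F^2}{4\lambda}\Big\}. \tag{4.13}$$

**Proof of Theorem 3**

*Proof.* Let $E$ be the view of the first subgraph. Since $\lambda>\lambda_c$, the limit in (4.13) is positive. By Lemmas 1 and 2, the relative entropy of $A_E$ from independent $\mathrm{Ber}(p)$ entries is $\Delta_m+O(\theta m)$. It is therefore at least $c_1m$ eventually, for some $c_1>0$.

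The first machine returns a draw $z'$ from the posterior distribution of its labels. Put $x_i'=u_{z_i'}$. The chain rule, the bound $\kappa(h)\le vh^2$, and Jensen's inequality give

$$c_1m\le\sum_{e\in E}\mathbb E\big(\mathbb E[\xi_e\mid A_E]\big)^2\le\frac\lambda{2m}\mathbb E\Big\|\sum_{i\in S_1}x_i{x_i'}^T\Big\|_F^2 .$$

Let $\Omega_{ab}$ be the proportion of nodes of $S_1$ with $z_i=a$ and $z_i'=b$. Let $\Omega^\circ$ be the orthogonal projection of $\Omega$ onto the matrices with zero row and column sums. Since $\sum_au_a=0$, the matrix inside the last norm equals $m\sum_{a,b}\Omega^\circ_{ab}u_au_b^T$. As $\|\Omega^\circ\|_F\le1$, it follows that $\mathbb E\|\Omega^\circ\|_F\ge c_2>0$.

Under a permutation $\varsigma$, the proportion of agreements on $S_1$ is $1/K+\sum_a\Omega^\circ_{a\varsigma(a)}$. The last sums average to zero over $\varsigma$. They all vanish only if $\Omega^\circ=0$, because the span of the permutation matrices contains every matrix with zero row and column sums. By compactness, their maximum is at least $c_3\|\Omega^\circ\|_F$, with $c_3=c_3(K)>0$.

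Label the remaining nodes uniformly at random, and use the best permutation for $S_1$. The expected proportion of agreements is at least $1/K+c_2c_3m/n$. Since $n=O(m)$, the result follows. □

## 5 Comparison with Other Methods and Bounds

**Divide and conquer algorithms.** Mukherjee et al. (2021) and Chakrabarty et al. (2025) prove upper bounds for particular stitching rules, given an accurate parent algorithm. Theorem 2 is a converse for all parent algorithms and stitching rules. Within its assumptions, the subgraphs must be large enough for detection to be possible in one of them. This includes `PACE` and `GALE` with uniformly sampled subgraphs whenever the load satisfies Corollary 1.

**Distributed estimation.** Zhang et al. (2013) and Braverman et al. (2016) derive communication lower bounds from data processing inequalities, and Dudeja and Hsu (2022) treat tensor PCA and related models. These results concern machines with independent samples. Theorem 1 allows the same noisy entry to be held by any subset of the machines. We know of no earlier result that locates a sharp statistical threshold under such sharing.

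**Sources of the proof ideas.** Shared inputs are the defining feature of the number-on-the-forehead model of Chandra et al. (1983). Making one message serve many instances is the idea behind the lower bounds of Babai et al. (2003) and Viola and Wigderson (2009), whose exponents also decrease with the number of players. Their inputs have a product structure that supplies the required families of instances.

Here the families must be constructed within a prescribed statistical model. Our construction iterates the conditional copying used by Zhang and Yeung (1998), and resembles the cube measures of Host and Kra (2005). The new step is to control its entropy through the auxiliary Gaussian layers, in Lemmas 4 and 5.

Lemma 2 is a version of the Gaussian replacement argument of Deshpande et al. (2015). Lemma 7 adapts the interpolation at fixed overlap of El Alaoui and Krzakala (2018) to vector labels and many subgraphs.

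## 6 Discussion

The results identify the threshold, but not the exact communication cost below it. We do not claim that the exponent in (3.2) is optimal.

The restriction on the load also matters. For one round, Corollary 1 stops just short of logarithmic load. It therefore does not cover `SONNET` with polynomially many parts and an overlap comparable to the subgraph size. We do not expect the restriction to be removable for two or more rounds. A scheme with unbounded load could first learn the labels of a small set of nodes and then reuse that set in every subgraph.

Finally, the views must be chosen independently of the data, which excludes neighborhood sampling. Theorem 1 allows unequal baseline probabilities and an arbitrary finite latent variable. Applying it to another network model of the form (2.3) requires only a bound on the divergence (2.4) for each view.
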